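# Behavioral Shaping of Convex Concepts with a Responsive Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract**

In shaped search, an agent receives membership oracles for $k$ nested sets, one after another, and must find a point of the last set. Each set keeps at least a fraction $\gamma$ of the volume of its predecessor. We study convex bodies in $\mathbb R^d$ and a *responsive* teacher, who chooses each body after seeing the agent's earlier queries, but not its coins. Throughout, $\gamma$ is fixed, and agents know $k$ and may err with probability $1/4$. For every $\gamma<1$ we prove that $\Omega(d^3/\ln^5 d)$ queries per oracle are necessary on sequences of length $\Theta(d)$, even amortized. For $\gamma>1-1/\mathrm e$ this is optimal up to powers of $\ln(dk)$. Thus following a body that loses one percent of its volume per step is essentially as expensive as finding its centroid from scratch at every step. For smaller fixed $\gamma$ we give a polynomial upper bound whose degree depends on $\gamma$. In contrast, for every fixed $\gamma$, $\tilde O(d^{14/5})$ queries per oracle suffice if the sequence is chosen in advance, or if the agent may also query the preceding oracle. Hence, against responsive teachers, sequential access to the oracles is polynomially more expensive than simultaneous access.

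**Keywords:** behavioral shaping, membership queries, convex bodies, adaptive adversaries, lower bounds

## 1. Introduction

A trainer who shapes a behavior watches what the subject does and then tightens the criterion for reward. Chhabra, Jacobs and Štefankovič (2007) modeled this procedure as search along a nested sequence of concepts. They showed that no bounded number of queries per oracle suffices for unions of two intervals, whereas polynomially many suffice for convex bodies. They left the complexity for convex bodies open. They also suggested tracking the centroid as a general strategy, and asked whether it matters that the oracles arrive one at a time.

Their sequence is fixed before training begins. In this paper the teacher may react to the learner. This changes nothing for a deterministic agent, whose queries the teacher can predict. A randomized agent, however, can no longer rely on a stock of random positive examples, because the next concept may exclude all of them.

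We determine the cost of shaping in this setting, up to logarithmic factors, for every fixed $\gamma>1-1/\mathrm e$ and sequences of polynomial length. It is $d^3$ queries per oracle. The proof shows why the centroid matters: unless the agent's next queries surround it, a single halfspace cut removes them all. The main work is to keep the centroid hard to find, step after step, while the body barely changes. We also give a subcubic bounded-error agent for fixed sequences, which shows that responsiveness really increases the cost.

The closest work is that of Liu, Peng, Stepin and Tang (2026), who proved that centering and rounding *one* convex body takes $\tilde\Theta(d^3)$ membership queries. We use their algorithms as subroutines. Their lower bound hides the centroid in a common shift of many random facets, and it allows the oracle to name the first violated facet. Both ingredients appear in our proof. A bound for one body does not give a bound per oracle, because the agent can spread its work over the many oracles that lead to that body. We force a total of $d^4/\ln^5 d$ queries on $\Theta(d)$ oracles. The new ingredients are a rule that freezes every constraint the agent approaches, and hidden bulges that let the other constraints move without violating nestedness.

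For comparison, linear optimization over a convex body with a known interior ball takes $\tilde\Theta(d^2)$ queries (Lee et al., 2018; Vempala, 2026). So one step of responsive shaping is harder than a whole optimization problem. Gaps between oblivious and adaptive adversaries are also studied for dynamic algorithms (Beimel et al., 2022; Bernstein et al., 2025). Those adversaries see the outputs of the algorithm. Ours sees its queries, which here are the learner's behavior.

Section 2 defines the model and states the results. Section 3 constructs the hard teacher, and Section 4 proves the lower bound. Section 5 gives the agents for responsive teachers, and Section 6 gives the subcubic agent. Section 7 lists open questions.

## 2. A Formal Model of Responsive Shaping

A convex body is a compact convex set with nonempty interior. Fix $\gamma\in(0,1)$. Convex bodies $S_0\supseteq S_1\supseteq\dots\supseteq S_k$ in $\mathbb R^d$, $d\ge2$, form a *$\gamma$-shaping sequence* if $\mathrm{vol}(S_{t+1})\ge\gamma\,\mathrm{vol}(S_t)$ for all $t$. The agent knows $S_0$, $\gamma$ and $k$. In iteration $t=1,\dots,k$ it makes membership queries to $S_t$. At the end it outputs a point, and it succeeds if that point is in $S_k$.

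**Definition 2.1** A *responsive teacher* chooses $S_t$ at the start of iteration $t$, and must always produce a $\gamma$-shaping sequence. It knows the agent's algorithm and all earlier queries, but not the agent's coins. An agent has *look-back* if in iteration $t$ it may query $S_{t-1}$ as well as $S_t$.

**Definition 2.2** An agent *uses $q$ queries per oracle* if it never makes more than $kq$ queries in total. It *solves* the problem for a class of teachers if it succeeds with probability at least $3/4$ against each of them.

Chhabra et al. (2007) require zero error, count expected queries, and do not reveal $k$. Stopping such an agent at four times its expected cost gives an agent in our sense. So our lower bound also holds under their conventions. Our upper bounds are for bounded error, and they use $k$ only to set error probabilities and the query budget.

Constants $c,C>0$ may depend on $\gamma$ unless they are called absolute. The notation $\tilde O$ hides powers of $\ln(dk)$. We write $|x|$ for the Euclidean norm, $B(x,\rho)$ for a ball, and $\mathrm{Cov}\,K$ for the covariance of the uniform distribution on $K$.

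### 2.1 Our Results

Our main result is the following lower bound.

**Theorem 2.3** *For every $\gamma\in(0,1)$ there is $c>0$ such that, for all sufficiently large $d$, the following holds for some $k=\Theta(d)$ with $S_0$ a Euclidean ball. Every agent without look-back that uses at most $cd^3/\ln^5d$ queries per oracle succeeds with probability at most $1/4$ against some responsive teacher.*

The bound is attained when the steps are not too large.

**Theorem 2.4** *Fix $\gamma\in(0,1)$. An agent without look-back can solve the problem for responsive teachers using*

1. *$\tilde O(d^3)$ queries per oracle, if $\gamma>1-1/\mathrm e$;*
2. *$\tilde O(d^3)+d^{O(1+\ln^2(1/\gamma))}$ queries per oracle, for every $\gamma$.*

For a fixed sequence, rounding every body with the algorithm of Liu et al. (2026) costs $\tilde O(d^3)$ per oracle. This can be improved.

**Theorem 2.5** *Fix $\gamma\in(0,1)$. Then $\tilde O(d^{14/5})$ queries per oracle suffice in each of the following settings:*

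1. *the sequence is fixed in advance, and the agent has no look-back;*
2. *the teacher is responsive, and the agent has look-back.*

The table shows the worst-case cost per oracle for fixed $\gamma>1-1/\mathrm e$ and $k\le d^2$.

| | No look-back | Look-back |
|---|---|---|
| Fixed sequence | $\tilde O(d^{14/5})$ | $\tilde O(d^{14/5})$ |
| Responsive teacher | $\tilde\Theta(d^3)$ | $\tilde O(d^{14/5})$ |

## 3. A Teacher Who Moves the Centroid Unnoticed

The idea is as follows. The teacher perturbs a ball by polynomially many random constraints. In each iteration it tilts them slightly in a fresh random direction, which moves the centroid. Two devices hide the motion.

First, a constraint is frozen as soon as a query comes near it. The agent therefore never sees the same constraint in two positions.

Second, a tilt would enlarge the body on one side, and cutting off the excess would leave a visible ridge. So the body carries in advance one bulge for every future tilt, in a place the agent cannot find. The bulge disappears when its tilt is made.

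In Sections 3 and 4, $d$ is sufficiently large and $o(\cdot)$ refers to $d\to\infty$.

### 3.1 The Bodies

Let $n=\lfloor d/100\rfloor$ and $m=(d-2n)/2\ge0.49d$. Write $x=(y,z,x')\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{2m}$, and put

$$S_0=B(0,\sqrt d),\qquad D=\{(y,z): |y|^2\le2n,\ |z|^2\le2n\}.$$

For a continuous function $f$ on $D$ define

$$K(f)=\{x:\ (y,z)\in D,\ |x|^2+f(y,z)\le d\}.$$

Let $\pi_f$ be the law of $(y,z)$ for a uniform point of $K(f)$. Its density on $D$ is proportional to $(d-|y|^2-|z|^2-f)_+^m$. Call $f$ *admissible* if $f\ge0$, $f$ is even in $y$, $f+|z|^2/100$ is convex, and $K(f)$ has positive volume.

**Lemma 3.1** *Let $f$ be admissible. Then $K(f)$ is a convex body, and every Lipschitz function $\psi$ satisfies*

$$\mathrm{Var}_{\pi_f}\psi\le2E_{\pi_f}|\nabla\psi|^2.\tag{1}$$

*Moreover, $\pi_f(|\langle w,y\rangle|>s)\le2\mathrm e^{-0.47s^2}$ for $|w|\le1.01$ and $s\ge0$.*

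**Proof:**
The function $V=|y|^2+|z|^2+f$ is nonnegative and $1.98$-strongly convex, so $K(f)$ is convex. The function $v\mapsto-m\ln(d-v)-mv/d$ is convex and nondecreasing on $[0,d)$. Hence $-m\ln(d-V)$ is strongly convex with parameter $1.98m/d\ge0.97$. Both inequalities now follow from the Poincaré and concentration inequalities for strongly log-concave measures (Bakry et al., 2014), since $y$ has mean zero. ■

By concentration in the ball, there is an absolute $\varepsilon\in(0,1]$ such that $|y|^2<0.995n$ on at most a fraction $\mathrm e^{-4\varepsilon n}$ of $S_0$. Set

$$A=\varepsilon n,\quad\eta=\frac{1-\gamma}4,\quad k=\Big\lfloor\frac{0.97A}\eta\Big\rfloor,\quad r=\sqrt{200\ln d},\quad N=d^{130}.$$

The teacher draws independent vectors $w_i,a_i$ ($i\le N$) and $g_j$ ($j\le k$) from $\mathcal N(0,I_n/n)$. Define

$$\varphi_i=|\langle w_i,y\rangle|+\frac{\langle a_i,z\rangle}{100},\qquad u_t=\frac\eta{2r}\sum_{j\le t}g_j,$$

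$$f_{i,t}=\frac Ar\varphi_i-3A+2\eta t-\langle u_t,z\rangle,\qquad h_t=\frac\eta4\sum_{t<j\le k}\Big(\frac{\langle g_j,z\rangle}{2r}-1\Big)_+^2.$$

Here $f_{i,t}$ is constraint $i$ after $t$ tilts, and $h_t$ describes the remaining bulges.

A query with $(y,z)\in D$ *marks* every index $i$ with $|\langle w_i,y\rangle|>r$. Let $t_i$ be the iteration in which $i$ is first marked, with $t_i=\infty$ if it never is. Let $I_t=\{i:t_i\le t\}$. The intended bodies are

$$S_t=K(F_t),\qquad F_t=\max\Big\{0,\ \max_i f_{i,\min(t,t_i)}-h_t\Big\}\qquad(t\ge1).$$

The numbers $\min(t,t_i)$ depend only on queries made before iteration $t$. So a responsive teacher can compute $S_t$ in time.

Put $s=\langle g_{t+1},z\rangle/(2r)$. From iteration $t$ to $t+1$, the function $f_{i,\min(t,t_i)}-h_t$ increases by

$$\tfrac\eta4(s-1)_+^2\quad\text{if }i\in I_t,\qquad\eta(2-s)+\tfrac\eta4(s-1)_+^2\quad\text{otherwise}.$$

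The second quantity is positive for $s\le1$, and it equals $\eta(s-3)^2/4$ for $s\ge1$. Therefore

$$F_t\le F_{t+1}\text{ everywhere},\qquad F_{t+1}\le F_t+3\eta\text{ where }|\langle g_{t+1},z\rangle|\le2r.\tag{2}$$

**Lemma 3.2** *With probability $1-o(1)$, all of the following hold.*

1. *All the $w_i,a_i,g_j$ have norm at most $1.01$, and $\sum_jg_jg_j^{\mathrm T}\preceq CI$.*
2. *No point of $D$ marks more than $2d^{80}$ indices.*
3. *Every $(y,z)$ with $|y|^2\ge0.99n$ has $\max_i\varphi_i\ge1.1r$.*
4. *The convex set $S^*=\{x\in S_0:(y,z)\in D,\ \max_i\varphi_i\le2.5r\}$ has volume $(1-o(1))\mathrm{vol}(S_0)$.*

**Proof:**
Part 1 consists of the usual norm bounds for Gaussian vectors and matrices, as $k=O(n)$.

A fixed point of $D$ marks $i$ with probability at most $\mathrm e^{-r^2/4}=d^{-50}$. Slabs have VC dimension $O(n)$. So, uniformly over $y$, the count exceeds its mean by $O(\sqrt{nN\ln N})=o(d^{80})$ (Vapnik and Chervonenkis, 1971). This gives part 2.

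If $|y|^2\ge0.99n$, the halfspace $\{(w,a):\langle w,y\rangle+\langle a,z\rangle/100\ge1.1r\}$ has probability at least $d^{-123}$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), the $N$ pairs $(w_i,a_i)$ meet all these halfspaces. This gives part 3.

For fixed $(y,z)\in D$ we have $P(\varphi_i>2.5r)\le d^{-300}$. All but a fraction $o(1)$ of $S_0$ has $(y,z)\in D$. Part 4 follows from Fubini's theorem and Markov's inequality. ■

Call this event $\mathcal G$. On $\mathcal G$, the gradient of $h_t$ is $O(r^{-2})$-Lipschitz. Also $F_t(0)=0$. Hence $F_t$ is admissible. Furthermore, $|\langle u_t,z\rangle|=O(n/r)=o(A)$ on $D$, and $2\eta k=1.94A-O(1)$. So, for $(y,z)\in D$ and $t\le k$,

$$|\langle w_i,y\rangle|\le r\ \text{ and }\ \langle a_i,z\rangle\le2r\quad\Longrightarrow\quad f_{i,t}<0,\tag{3}$$

$$t\ge0.99k\ \text{ and }\ |y|^2\ge0.99n\quad\Longrightarrow\quad\max_if_{i,t}\ge0.02A.\tag{4}$$

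On $S^*$ we have $f_{i,1}\le0$ and $f_{i,t}\le2A$. If any function $f$ is at most $2A$ on $S^*$, then $K(f)\supseteq(1-2A/d)S^*$. Thus

$$f\le2A\text{ on }S^*\quad\Longrightarrow\quad\mathrm{vol}(K(f))\ge\mathrm e^{-3A}\mathrm{vol}(S_0).\tag{5}$$

### 3.2 The Ideal Run

Fix an agent that makes at most $kq<d^4$ queries, whatever answers it receives. In the *ideal run*, a query $x$ first marks its indices. It is then answered positively exactly when

$$x\in S_0,\qquad(y,z)\in D,\qquad|x|^2+f_{i,t_i}(y,z)\le d\ \text{ for all }i\text{ marked so far}.\tag{6}$$

This rule does not consult $a_i$ before $i$ is marked, nor $g_j$ before iteration $j$. So at any moment the unconsulted vectors have their original joint law, conditionally on the agent's coins and on everything consulted.

The next lemma says that the frozen constraints and the bulges affect very little volume. Let $P_t=\max\{0,\max_if_{i,t}\}$, which does not depend on the agent. Let $U_t$ be the set of $(y,z)\in D$ such that

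$$|y|^2\ge0.99n,\qquad|\langle w_i,y\rangle|\le r,\ \ \langle a_i,z\rangle\le2r\ \ (i\in I_t),\qquad|\langle g_j,z\rangle|\le2r\ \ (j>t).$$

By (3), on $\mathcal G$ we have $F_t=P_t$ on $U_t$.

**Lemma 3.3** *In the ideal run the following holds with probability $1-o(1)$. For every $t\le k$, every admissible $f$ that agrees with $P_t$ on $U_t$ satisfies $\pi_f(U_t)\ge1-d^{-5}$.*

**Proof:**
Define $U_t'$ like $U_t$, with $0.995n$, $r-2$, $2r-2$ in place of $0.99n$, $r$, $2r$. We first bound $\pi_{P_t}(D\setminus U_t')$.

Let $P_t^{-i}$ be $P_t$ with index $i$ omitted, and let

$$E_i=\{|\langle w_i,y\rangle|>r-2\}\cup\{\langle a_i,z\rangle>2r-2\}.$$

Assume $\mathcal G$. By (3), $P_t=P_t^{-i}$ outside $E_i$, and $P_t\ge P_t^{-i}$ everywhere. Hence $\pi_{P_t}(E_i)\le\pi_{P_t^{-i}}(E_i)$. By Lemma 3.1, the first part of $E_i$ has $\pi_{P_t^{-i}}$-measure at most $d^{-90}$. Using $|I_t|\le2d^{84}$, (5), and the choice of $\varepsilon$, we get

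$$\pi_{P_t}(D\setminus U_t')\le\mathrm e^{-A}+2d^{-6}+X_t,$$

where

$$X_t=\sum_{i\le N}\pi_{P_t^{-i}}(\langle a_i,z\rangle>2r-2)+\sum_{j>t}\pi_{P_t}(|\langle g_j,z\rangle|>2r-2).$$

These measures are defined outside $\mathcal G$ too, because $f_{i,t}(0)<0$. In each term the measure is independent of the vector being tested, and $|z|^2\le2n$. So $E[X_t]\le(N+k)d^{-190}$. By Markov's inequality, with probability $1-o(1)$ we have $\pi_{P_t}(D\setminus U_t')\le3d^{-6}$ for all $t$.

Now apply (1) to $\psi=(1-\mathrm{dist}(\cdot,U_t'))_+$. This function equals $1$ on $U_t'$ and vanishes on $D\setminus U_t$. We obtain

$$\pi_f(U_t')\,\pi_f(D\setminus U_t)\le\mathrm{Var}_{\pi_f}\psi\le2\pi_f(U_t\setminus U_t').$$

The densities of $\pi_f$ and $\pi_{P_t}$ are proportional on $U_t$. Therefore

$$\pi_f(D\setminus U_t)\le\frac{2\pi_{P_t}(U_t\setminus U_t')}{\pi_{P_t}(U_t')}\le d^{-5}.\qquad■$$

**Lemma 3.4** *With probability $1-o(1)$, the sets $S_0,\dots,S_k$ of the ideal run form a $\gamma$-shaping sequence, and every answer in every iteration $t$ is correct for $S_t$.*

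**Proof:**
Assume $\mathcal G$ and the conclusion of Lemma 3.3. The sets are convex bodies, and they are nested by (2). The first step is legal because $S_1\supseteq S^*$.

The convex function $|x|^2+F_t$ vanishes at $0$, so $(1-3\eta/d)S_t\subseteq K(F_t+3\eta)$. By (2), all points of $K(F_t+3\eta)$ with $(y,z)\in U_t$ belong to $S_{t+1}$. Hence

$$\mathrm{vol}(S_{t+1})\ge(1-3\eta-d^{-5})\,\mathrm{vol}(S_t)\ge\gamma\,\mathrm{vol}(S_t).$$

Consider a query in iteration $t$ with $(y,z)\in D$. It is independent of the unmarked $a_i$ and of the $g_j$ with $j>t$. Except with probability $(N+k)d^{-200}$, all these vectors have inner product at most $2r$ with $z$. In that case $h_t(z)=0$, and (3) applies to every index that is still unmarked after the query. So (6) is equivalent to $x\in S_t$. A union bound over the queries completes the proof. ■

## 4. The Cubic Lower Bound

Two technical lemmas are needed, and both are proved in Appendix A. The first limits what can be learned about a drifting mean when each noisy sample is taken at one time only. It adapts the Fisher-information method of Barnes et al. (2020), and it plays the role of the static information bound of Liu et al. (2026).

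**Lemma 4.1** *Let $g_1,\dots,g_L,a_1,\dots,a_N$ be independent standard Gaussian vectors, and let $\beta>0$. In each step, a deterministic adaptive procedure chooses an index $i$ and a Borel set, and learns whether the set contains*

$$a_i-\beta(g_1+\dots+g_{\ell_i}).$$

*The number $\ell_i\le L$ is chosen when $i$ is first used and is never changed. If the transcript $\tau$ has at most $\mathsf T$ possible values, then*

$$I(g_1,\dots,g_L;\tau)\le L\beta^2\ln\mathsf T.$$

The second lemma says that few tilts can put the centroid in a given small set. Let $M$ be a continuous function on $D$. Call $u\in\mathbb R^n$ *good for $M$* if $f=M-\langle u,z\rangle$ is nonnegative and $\mathrm{vol}(K(f))\ge\mathrm e^{-3n}\mathrm{vol}(S_0)$. In that case let $\zeta_M(u)=E_{\pi_f}[z]$.

**Lemma 4.2** *For every compact convex set $Z\subseteq\mathbb R^n$ that contains $0$,*

$$\mathrm{vol}\{u:\ u\text{ is good for }M,\ \zeta_M(u)\in Z\}\le C^n\,\mathrm{vol}(Z),$$

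*where $C$ is absolute.*

We also use a consequence of the data-processing inequality. For probability measures $\mu,\mu'$ and an event $\mathcal E$,

$$\mu(\mathcal E)\ln\frac1{\mu'(\mathcal E)}\le\mathrm{KL}(\mu\|\mu')+\ln2.\tag{7}$$

**Proof of Theorem 2.3:**
Let $q=\lfloor cd^3/\ln^5d\rfloor$. We work in the ideal run until the last step.

*Step 1: a window with few queries.* Let $L=\lceil C_1\ln^2d\rceil$, where $C_1$ is fixed in Step 3. The interval $[0.99k,k-1]$ contains at least $k/(200L)$ disjoint windows $(t-L,t]$. In one of them, the expected number of queries is at most $200Lq$. Fix this $t$. Call the run *short* if it makes at most $Q=2000Lq$ queries in the window. This has probability at least $0.9$.

The total tilt in the window is

$$u=u_t-u_{t-L}\sim\mathcal N\Big(0,\frac{\eta^2L}{4r^2n}I_n\Big).$$

*Step 2: the agent learns little about $u$.* Let $Y_0$ consist of the agent's coins, all the $w_i$, the $g_j$ with $j\le t-L$, and the pairs $(i,a_i)$ with $i\in I_{t-L}$. It determines the run before the window.

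For each of the first $Q$ queries in the window, consider the indices that have been marked so far and were first marked inside the window. Test their inequalities (6) in increasing order, and stop at the first violation. Record its index, or $0$ if there is none. Let $\tau$ be the list of records. Given $Y_0$, it determines this part of the run, and it has at most $(N+1)^Q$ possible values.

Given $Y_0$, a test of index $i$ involves unknown vectors only through

$$a_i-\beta\sum_{t-L<j\le t_i}g_j,\qquad\beta=\frac{50\eta}A.$$

So Lemma 4.1 applies, after scaling all vectors by $\sqrt n$.

Let $Y$ consist of $Y_0$, $\tau$, and all the $a_i$ that are unmarked at the end of $\tau$. These $a_i$ are independent of $u$ given $(Y_0,\tau)$, and $Y_0$ is independent of $u$. Therefore

$$I(u;Y)\le L\beta^2Q\ln(N+1)\le\frac{CC_1^2\,q\ln^5d}{n^2}\le\frac n{20},\tag{8}$$

provided that $c$ is small enough in terms of $C_1$ and $\gamma$.

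*Step 3: the agent's plans cover little volume.* Let $\mathcal H$ be the visible history, that is, the queries and answers through iteration $t$. Continue the agent from there with all answers negative. List its remaining queries and its output, repeating entries to obtain exactly $d^4$ points. Pick one of them uniformly and take its $z$-component, replacing it by $0$ if $|z|^2>2n$. Let $\nu$ be the conditional law of this vector given $\mathcal H$.

Put $p=5\ln d$ and $\kappa=\sqrt{2/(1-\gamma)}$. Let $Z_0$ be the symmetric convex set with support function

$$H(\theta)=\mathrm e\Big(\int|\langle\theta,z\rangle|^p\,\mathrm d\nu(z)\Big)^{1/p},$$

which is a multiple of the $L_p$-centroid body of $\nu$. Let $Z=Z_0+B(0,\kappa+1)$. By Markov's inequality,

$$\nu(\langle\theta,z\rangle>H(\theta))\le d^{-5}\quad\text{for every }\theta.\tag{9}$$

For a uniform unit vector $\theta$ we have $(E|\langle\theta,z\rangle|^p)^{1/p}\le C|z|\sqrt{p/n}$. By Jensen's inequality, $E[H(\theta)]\le C\sqrt p$. Urysohn's inequality then gives $\mathrm{vol}(Z)\le(C\ln d/n)^{n/2}$.

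Now define

$$R=\max\Big\{\frac A{100}-\langle u_t,z\rangle,\ \max_{i\notin I_t}f_{i,t}\Big\},\qquad M=R+\langle u,z\rangle.$$

The variable $Y$ determines whether the run is short. For a short run it also determines $M$ and $Z$. Let $\mathcal E$ be the event that the run is short, $u$ is good for $M$, and $\zeta_M(u)\in Z$. This is an event about the pair $(u,Y)$.

The density of $u$ is at most $(Cn\ln d/L)^{n/2}$. By Lemma 4.2, under the product of the marginal laws of $u$ and $Y$, the event $\mathcal E$ has probability at most $(C\ln^2d/L)^{n/2}$. Choose $C_1$ so that this is at most $\mathrm e^{-n}$. Then (7) and (8) give

$$P(\mathcal E)\le1/20+o(1).$$

*Step 4: the cut.* Assume $\mathcal G$ and the conclusion of Lemma 3.3. The function $R$ is admissible and is at most $2A$ on $S^*$. So $u$ is good for $M$, by (5). By (3) and (4), $R=P_t=F_t$ on $U_t$. By Lemma 3.3, the total variation distance between $\pi_R$ and $\pi_{F_t}$ is therefore $O(d^{-5})$. Hence the mean $\bar z$ of $z$ over $S_t$ satisfies $|\bar z-\zeta_M(u)|\le1$.

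It follows that $\bar z\notin Z_0+B(0,\kappa)$ with probability at least $0.85-o(1)$. In that case let $\theta$ be the unit vector pointing to $\bar z$ from the nearest point of $Z_0$. Then $\langle\theta,\bar z\rangle-\kappa>H(\theta)$. Define

$$T=\{x\in S_t:\ \langle\theta,z\rangle\ge\langle\theta,\bar z\rangle-\kappa\}.$$

By (1) and Chebyshev's inequality,

$$\mathrm{vol}(T)\ge(1-2/\kappa^2)\,\mathrm{vol}(S_t)=\gamma\,\mathrm{vol}(S_t).$$

Both $T$ and $\theta$ are functions of $\mathcal H$ and the teacher's vectors. Given $\mathcal H$, the agent's coins are independent of those vectors. This follows by induction over the exchange, since each move of the agent depends only on its coins and the history, and each answer depends only on the vectors and the history. Every point of $T$ has $|z|^2\le2n$ and $\langle\theta,z\rangle>H(\theta)$. So, by (9), the probability that $T$ is defined and contains a listed point is at most $d^4\cdot d^{-5}$.

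*Step 5: the actual teacher.* The teacher presents $S_1,\dots,S_t$, and then presents $T$ in all remaining iterations. If a prescribed set is undefined or illegal, it repeats its current body until the end. This is a responsive teacher.

By Lemma 3.4, the actual run coincides with the ideal run through iteration $t$ with probability $1-o(1)$. If $T$ is then presented and contains no listed point, all further answers are negative and the output misses $T$. So the agent succeeds with probability at most $0.15+o(1)\le1/4$. ■

## 5. Tracking the Centroid

We first collect the known results that our agents use. Call a convex body *$\epsilon$-rounded* if its centroid has norm at most $\epsilon$ and $I/8\preceq\mathrm{Cov}\,K\preceq8I$.

**Theorem 5.1** *Suppose we have a membership oracle for a convex body $K$, and know balls $B(x,\rho)\subseteq K\subseteq B(x,\rho')$. Each task below can be done with error $\delta$ and the stated expected number of queries. Logarithmic factors in all parameters are suppressed.*

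1. *For fixed $\epsilon>0$, find coordinates in which $K$ is $\epsilon$-rounded: $\tilde O(d^3)$.*
2. *Given $\sigma^2\ge E_K|X-x|^2$, draw a uniform point of $K$, with error measured in total variation: $\tilde O(d^{5/2}+d^2\sigma/\rho)$.*
3. *Given $v\notin K$ and $\epsilon>0$, find a unit vector $\theta$ with $\max_K\langle\theta,\cdot\rangle\le\langle\theta,v\rangle+\epsilon$: $\tilde O(d)$.*

Parts 1 and 2 are due to Liu et al. (2026). For part 1, their Theorem 1.2 followed by their Lemma 4.3 gives, with probability $3/4$, the covariance within a factor $2$ and the centroid to any fixed accuracy. We repeat this $O(\ln(1/\delta))$ times and keep an output that is close to a majority of the outputs, which yields the factor $8$. Part 2 combines their Proposition A.9 and Theorem 4.2. Part 3 is due to Lee et al. (2018).

An isotropic body (centroid $0$, covariance $I$) lies between $B(0,1)$ and $B(0,d+1)$ (Kannan et al., 1995). Every halfspace that contains a point $v$ holds at least a fraction $1/\mathrm e-|v|$ of its volume (Bertsimas and Vempala, 2004).

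For a body $K$ with centroid $\mu$, put $K^{\mathrm s}=(K-\mu)\cap(\mu-K)$. The next two lemmas are derived from known inequalities in Appendix A.

**Lemma 5.2** *Let $K\subseteq S$ be convex bodies with $\mathrm{vol}(K)\ge\mathrm e^{-b}\mathrm{vol}(S)$, where $b\ge1$. The following hold with absolute constants $C$ and $c_0\le1$.*

1. *Every linear function $f$ satisfies $E_K(f-E_Sf)^2\le Cb^2\,\mathrm{Var}_Sf$.*
2. *If $I/8\preceq\mathrm{Cov}\,S\preceq8I$, the eigenvalues $\lambda_i$ of $\mathrm{Cov}\,K$ satisfy*
$$\sum_i\lambda_i\le C(d+b^2),\qquad\prod_i\max\{1,c_0/\lambda_i\}\le\mathrm e^{2b}.$$

**Lemma 5.3** *Let $X$ be a centered log-concave vector with $\mathrm{Cov}\,X\preceq\alpha^2\,\mathrm{Cov}\,K$. Then, for an absolute $C$,*

$$P\big(X\notin C\alpha\ln d\,\ln(2/\delta)\,K^{\mathrm s}\big)\le\delta.$$

*If $X$ is Gaussian, then also $P(X\in C\alpha\sqrt{\ln d}\,K^{\mathrm s})\ge1/2$.*

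In this section and the next, every randomized step is run with error $\delta=(dk)^{-C}$, so the total error is at most $1/10$. We bound the expected number of queries made before the first error. Stopping at ten times that bound then gives an agent in the sense of Definition 2.2.

**Proof of Theorem 2.4:**
The agent leaves each $S_t$ with coordinates in which $S_t$ is $\epsilon$-rounded, for a small constant $\epsilon$. For $S_0$ this takes no queries. In these coordinates $K=S_{t+1}$ lies in $B(0,Cd)$. So it suffices to find a ball of inverse-polynomial radius in $K$. The agent can then apply Theorem 5.1(1) with fresh coins, and in the last iteration it outputs the center of the ball.

For part 1, let $\epsilon_0=(\gamma-1+1/\mathrm e)/2$. Consider a point within distance $\epsilon_0$ of the centroid of $S_t$, in exactly isotropic coordinates. If it were outside $K$, some halfspace containing it would miss $K$. That halfspace holds a fraction at least $1/\mathrm e-\epsilon_0>1-\gamma$ of $S_t$, which is impossible. So, for small enough $\epsilon$, every legal choice of $K$ contains a known ball of constant radius about the agent's origin.

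For part 2, let $b=\max\{1,\ln(1/\gamma)\}$. The constants in this argument are absolute. By Lemma 5.2, the centroid $\mu$ of $K$ has $|\mu|\le Cb$. Let $\Sigma'$ be $\mathrm{Cov}\,K$ with each eigenvalue $\lambda_i$ replaced by $\min\{\lambda_i,c_0\}$. Choose $\alpha=c/\sqrt{\ln d}$ so that, by Lemma 5.3, $\mathcal N(\mu,\alpha^2\Sigma')$ gives probability at least $1/2$ to $\mu+K^{\mathrm s}/2$. We have

$$\mathrm{KL}\big(\mathcal N(\mu,\alpha^2\Sigma')\,\|\,\mathcal N(0,\alpha^2c_0I)\big)\le\frac{|\mu|^2}{2\alpha^2c_0}+b\le Cb^2\ln d.$$

By (7), the known distribution $\mathcal N(0,\alpha^2c_0I)$ gives that set probability at least $d^{-Cb^2}$, whatever $K$ is.

All $\lambda_i$ are at least $c_0\mathrm e^{-2b}$. So each point of $\mu+K^{\mathrm s}/2$ is the center of a ball of radius $\rho=\sqrt{c_0}\,\mathrm e^{-b}/2$ inside $K$. The agent draws $x$ from $\mathcal N(0,\alpha^2c_0I)$ until all $2d$ points $x\pm\rho e_i$ lie in $K$. This takes $d^{O(b^2)}$ expected queries and certifies that $B(x,\rho/\sqrt d)\subseteq K$. ■

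## 6. Fixed Sequences and Look-back

In both settings of Theorem 2.5, the agent can draw samples from $S_t$ that are independent of $S_{t+1}$. For a fixed sequence it draws them before leaving $S_t$. With look-back it draws them after $S_{t+1}$ has been chosen. It then needs no accurate centroid, only coordinates in which sampling is cheap.

The agent rounds the body once per block of $\ell=\lceil d^{1/5}\rceil$ iterations. Inside a block it stretches the directions that have become thin. Repeated stretching is used for rounding by Jia et al. (2021) and Liu et al. (2026), who choose the directions from covariance estimates. We find them one at a time by separation.

Let $\Lambda=\lceil C\ln d\ln(2/\delta)\rceil$ for a large $C$, and let $\rho=\ell^{-3/2}\Lambda^{-2}$.

> **input:** oracles for $S_t$ and then for $K=S_{t+1}$, and a point $x_t$.
> **assume:** $B(x_t,\rho)\subseteq S_t$ and $E_{S_t}|X-x_t|^2\le Cd$.
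> **output:** new coordinates and a point $x$ with the same properties for $K$.
>
> 1. Draw $\Lambda^3$ independent uniform points of $S_t$, and query them in $K$.
> 2. Let $x$ be the average of the first $\Lambda^2$ points that lie in $K$.
> 3. Query $x+\xi$ for $\Lambda$ independent vectors $\xi\sim\mathcal N(0,\rho^2I)$. If all answers are positive, return $x$.
> 4. Take some $x+\xi\notin K$, and find a unit vector $\theta$ with $\max_K\langle\theta,\cdot\rangle\le\langle\theta,x+\xi\rangle+\rho$.
> 5. Change coordinates by $I+\theta\theta^{\mathrm T}$, and go to line 3.

**Algorithm 1:** One iteration inside a block.

**Proof of Theorem 2.5:**
Each block starts with a $0.1$-rounded body, which satisfies the assumption of Algorithm 1 with $x_t=0$. Every body in the block has at least a fraction $\mathrm e^{-b}$ of its volume, where $b=\max\{1,\ell\ln(1/\gamma)\}=O(\ell)$. Each probabilistic claim below fails with probability $O(\delta)$.

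Let $\mu$ be the centroid of $K$. By the Chernoff bound, line 2 finds enough points. They are independent and uniform in $K$, so $x-\mu$ is centered and log-concave with covariance $\Lambda^{-2}\mathrm{Cov}\,K$. By Lemma 5.3, $x\in\mu+K^{\mathrm s}/4$. This statement does not depend on the coordinates.

*Every stretched direction is thin.* By Lemma 5.2, in the initial coordinates of the block at most $b$ eigenvalues of $\mathrm{Cov}\,K$ are below $c_0/\mathrm e^2$. Stretching decreases no eigenvalue, so the same holds in the current coordinates.

Write $\xi=\xi_1+\xi_2$, where $\xi_1$ is the projection onto the span of the corresponding eigenvectors. Then $|\xi_1|\le\rho\sqrt{\ell\Lambda}$, and $\xi_2\in K^{\mathrm s}/4$ by Lemma 5.3. Put $h=\max_{v\in K}\langle\theta,v-\mu\rangle$. Line 4 gives

$$h\le\langle\theta,x-\mu+\xi_2\rangle+|\xi_1|+\rho\le h/2+2\rho\sqrt{\ell\Lambda}.$$

Hence $h\le1/(\ell\Lambda)$. Since $K$ contains its covariance ellipsoid, the standard deviation of $\langle\theta,\cdot\rangle$ on $K$ is at most $h$. By Lemma 5.2(1), this linear function has standard deviation $O(1/\Lambda)$ on every later body of the block.

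*There are few stretches.* Suppose that $J$ stretches have been made in the block, and let $\Gamma$ be their product. Since $(I+\theta\theta^{\mathrm T})^2=I+3\theta\theta^{\mathrm T}$, we have

$$\Gamma^{\mathrm T}\Gamma=I+3\sum_{j\le J}v_jv_j^{\mathrm T},$$

where $\langle v_j,\cdot\rangle$ is the $j$-th stretched linear function, written in the initial coordinates.

Let $\Sigma$ be the covariance of the current body in those coordinates. Its current covariance $\Gamma\Sigma\Gamma^{\mathrm T}$ has the same eigenvalues as $\Sigma+\Delta$, where

$$\Delta=3\sum_j\Sigma^{1/2}v_jv_j^{\mathrm T}\Sigma^{1/2},\qquad\mathrm{tr}\,\Delta=O(J/\Lambda^2)\le c_0J.$$

Let $\Sigma''$ be $\Sigma$ with all eigenvalues below $c_0$ raised to $c_0$. By Lemma 5.2,

$$4^J\det\Sigma=\det(\Sigma+\Delta)\le\det(\Sigma''+\Delta)\le\mathrm e^{\mathrm{tr}\,\Delta/c_0}\det\Sigma''\le\mathrm e^{J+2b}\det\Sigma.$$

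Thus $J\le6b$. Consequently, the current covariance always has trace at most $C(d+b^2)+6b=O(d)$.

*The output is correct.* If $B(x,\rho)\not\subseteq K$, a halfspace at distance at most $\rho$ from $x$ misses $K$. Each query on line 3 is then negative with probability at least $0.15$. So $B(x,\rho)\subseteq K$ when the algorithm returns.

In the initial coordinates, Borell's lemma (see Appendix A.3) gives $|x-\mu|^2\le\mathrm{tr}\,\Sigma=O(d)$. The one-dimensional version gives $|\langle v_j,x-\mu\rangle|\le1$ for stretches made in earlier iterations. For stretches made in the current iteration, the same bound follows from $x\in\mu+K^{\mathrm s}/4$ and $h\le1$. Hence $|\Gamma(x-\mu)|^2=O(d)$, and $E_K|X-x|^2\le Cd$ in the new coordinates. This $C$ does not grow from one iteration to the next.

*The cost.* We first check that line 4 may use Theorem 5.1(3). At the start of the iteration, $S_t$ has standard deviation at least $\rho/(d+1)$ in every direction. A one-dimensional log-concave density is at most the reciprocal of its standard deviation. So the one-dimensional marginal densities of $K$ are at most $(d+1)/(\gamma\rho)$, and $K$ has standard deviation at least $c\rho/d$ in every direction. Since $x\in\mu+K^{\mathrm s}/4$, it follows that $B(x,c\rho/d)\subseteq K$. Stretching preserves this inclusion, and the trace bound gives $K\subseteq B(x,Cd^{3/2})$.

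Lines 3–5 therefore cost $\tilde O(d\ell)$ queries per block. By Theorem 5.1(2), line 1 costs $\tilde O(d^{5/2}\ell^{3/2})$ per iteration. Rounding after a complete block costs $\tilde O(d^3)$, and rounding $S_0$ is free. The cost per oracle is

$$\tilde O\big(d^{5/2}\ell^{3/2}+d^3/\ell\big)=\tilde O(d^{14/5}).\qquad■$$

## 7. Discussion and Future Work

For fixed $\gamma>1-1/\mathrm e$, an agent facing a responsive teacher can do essentially no better than to locate the centroid again in every iteration. Keeping one old oracle available lowers the cost by a polynomial factor. For responsive teachers, this gives a negative answer to the question of Chhabra et al. (2007) about the equivalence of sequential and simultaneous oracles. We have not shown such a gap for fixed sequences, and we do not claim that the exponent $14/5$ is optimal.

**Question 1** *What is the optimal exponent of $d$ for fixed sequences of convex bodies?*

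For $\gamma\le1-1/\mathrm e$, the next body need not contain a ball of constant radius around the old centroid, and our bounds do not match.

**Question 2** *Do $\tilde O(d^3)$ queries per oracle suffice against responsive teachers for every fixed $\gamma$? Is there an agent whose cost is polynomial in both $d$ and $1/\gamma$?*

## Appendix A.

### A.1 Information about a Drifting Mean

**Proof of Lemma 4.1:**
Write $g=(g_1,\dots,g_L)$, and let $p(\tau\mid g)$ be the probability of a transcript. Apply the Gaussian logarithmic Sobolev inequality to each function $p(\tau\mid\cdot)$ and sum over $\tau$ (compare Aras et al., 2019). This gives

$$I(g;\tau)\le\tfrac12E\big|\nabla_g\ln p(\tau\mid g)\big|^2.\tag{10}$$

Fix $g$. Every partial transcript restricts each $a_i$ separately to some set, so the $a_i$ remain conditionally independent. Let $p_i$ be the Gaussian measure of the final set for $a_i$, and let $m_i=E[a_i\mid\tau,g]$. Then $p(\tau\mid g)=\prod_ip_i$. Differentiating the Gaussian density gives

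$$\nabla_{g_j}\ln p(\tau\mid g)=-\beta\sum_{i\text{ used},\ \ell_i\ge j}m_i.$$

By Jensen's inequality, $\mathrm e^{\langle v,m_i\rangle}\le\mathrm e^{|v|^2/2}/p_i$ for every $v$. Taking $v=m_i$ yields $|m_i|^2\le2\ln(1/p_i)$. Therefore

$$E\sum_i|m_i|^2\le2E\ln\frac1{p(\tau\mid g)}\le2\ln\mathsf T.$$

As the procedure runs, the conditional means of the $a_i$ form a martingale that starts at zero. Step $s$ changes only the mean of the tested index $i_s$, say by $\Delta_s$. Martingale increments are orthogonal, so $\sum_sE|\Delta_s|^2=E\sum_i|m_i|^2$. Whether $\ell_{i_s}\ge j$ is known before step $s$. Hence

$$E\Big|\sum_{i\text{ used},\ \ell_i\ge j}m_i\Big|^2=\sum_sE\big[\mathbf 1_{\ell_{i_s}\ge j}|\Delta_s|^2\big]\le2\ln\mathsf T.$$

Sum over $j\le L$ and apply (10). ■

### A.2 The Centroid as a Function of the Tilt

**Proof of Lemma 4.2:**
Let $W_u=(d-|y|^2-|z|^2-M+\langle u,z\rangle)_+$, and define

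$$\Phi(u)=\frac1{m+1}\int_DW_u^{m+1},\qquad J(u)=\int_DW_u^m.$$

The function $\Phi$ is convex and twice continuously differentiable. The number $J(u)$ is a fixed multiple of the volume of $K(M-\langle u,z\rangle)$.

Let $u$ be good, and let $\Sigma_u$ be the covariance of $z$ on this set. Since $W_u\le d$,

$$\nabla\Phi(u)=J(u)\zeta_M(u),\qquad\nabla^2\Phi(u)=m\int_Dzz^{\mathrm T}W_u^{m-1}\succeq0.49\,J(u)\,\Sigma_u.$$

For a uniform point of $S_0$, the density of $z$ is at most

$$(\pi d)^{-n/2}\,\frac{\Gamma(d/2+1)}{\Gamma((d-n)/2+1)}\le1.$$

Our set lies in $S_0$ and has relative volume at least $\mathrm e^{-3n}$. So its $z$-density is at most $\mathrm e^{3n}$, and $z$ has entropy at least $-3n$. Gaussians maximize entropy for a given covariance, so $\det\Sigma_u\ge c^n$. Thus $\det\nabla^2\Phi(u)\ge(cJ(u))^n$. Since $\Phi$ is convex and its Hessian is positive definite at good points, $\nabla\Phi$ is injective on them.

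The values of $J$ at good points are covered by at most $5n$ intervals of the form $[j,2j]$. Let $E_j$ be the set of good $u$ with $J(u)\in[j,2j]$ and $\zeta_M(u)\in Z$. As $Z$ is convex and contains $0$, we have $\nabla\Phi(E_j)\subseteq2jZ$. The change-of-variables formula gives

$$(cj)^n\,\mathrm{vol}(E_j)\le(2j)^n\,\mathrm{vol}(Z).$$

Summing over the intervals proves the lemma. ■

### A.3 Two Facts about Log-concave Measures

We use the following form of Borell's lemma (see Brazitikos et al., 2014). For a log-concave vector $X$ and a seminorm $\|\cdot\|$, we have $(E\|X\|^p)^{1/p}\le CpE\|X\|$ for $p\ge1$. Consequently, $\|X\|\le C\ln(2/\delta)E\|X\|$ with probability at least $1-\delta$.

**Proof of Lemma 5.2:**
Let $p=b+2$. By Hölder's inequality, every function $\psi$ satisfies $E_K\psi^2\le\mathrm e^2(E_S|\psi|^p)^{2/p}$. Part 1 now follows from Borell's lemma. The trace bound follows from the inequality of Paouris (2006): $(E|X|^p)^{1/p}\le C(\sqrt d+p)$ for isotropic log-concave $X$.

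By the slicing theorem (Klartag and Lehec, 2025), isotropic log-concave densities on $\mathbb R^j$ are at most $C^j$. So every $j$-dimensional marginal of $S$ has density at most $C_2^j$, for an absolute $C_2\ge1$. The corresponding marginal of $K$ has density at most $\mathrm e^bC_2^j$.

Put $c_0=1/(2\pi\mathrm eC_2^2)$, and project onto the span of the $j$ eigenvectors with $\lambda_i<c_0$. Comparing the entropy of this marginal with that of a Gaussian gives

$$-b-j\ln C_2\le\tfrac12\sum_{\lambda_i<c_0}\ln(2\pi\mathrm e\lambda_i).$$

This is the product bound. ■

**Proof of Lemma 5.3:**
Let $X'$ be isotropic and log-concave, let $G$ be a standard Gaussian vector, and let $\|\cdot\|$ be any gauge. Then

$$\frac{E\|G\|}{C\sqrt{\ln d}}\le E\|X'\|\le C\sqrt{\ln d}\;E\|G\|.$$

This is Theorem 1.2 of Bizeul (2026), who attributes the two sides to Bizeul–Klartag and Eldan–Lehec.

We may assume that $K$ is isotropic. The left inequality, applied to a uniform point of $K$, gives $E\|G\|_K\le C\sqrt{\ln d}$. Since $\|v\|_{K^{\mathrm s}}\le\|v\|_K+\|{-v}\|_K$, the same bound holds for $K^{\mathrm s}$ with a larger constant. By Jensen's inequality, a centered Gaussian vector with covariance at most $\alpha^2I$ has expected $K^{\mathrm s}$-norm at most $C\alpha\sqrt{\ln d}$. Markov's inequality gives the Gaussian claim.

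For general $X$, the right inequality compares $X$ with the Gaussian vector of the same covariance. It gives $E\|X\|_{K^{\mathrm s}}\le C\alpha\ln d$, and Borell's lemma completes the proof. ■

## References

E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. In *IEEE International Symposium on Information Theory*, 2019.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.

A. Beimel, H. Kaplan, Y. Mansour, K. Nissim, T. Saranurak, and U. Stemmer. Dynamic algorithms against an adaptive adversary: Generic constructions and lower bounds. In *ACM Symposium on Theory of Computing*, 2022.

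A. Bernstein, S. Bhattacharya, N. Fischer, P. Kiss, and T. Saranurak. Separations between oblivious and adaptive adversaries for natural dynamic graph problems. arXiv:2510.20341, 2025.

D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51(4):540–556, 2004.

P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. American Mathematical Society, 2014.

M. Chhabra, R. A. Jacobs, and D. Štefankovič. Behavioral shaping for geometric concepts. *Journal of Machine Learning Research*, 8:1835–1865, 2007.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete and Computational Geometry*, 2:127–151, 1987.

H. Jia, A. Laddha, Y. T. Lee, and S. Vempala. Reducing isotropy and volume to KLS. In *ACM Symposium on Theory of Computing*, 2021.

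R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete and Computational Geometry*, 13:541–559, 1995.

B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35:1147–1168, 2025.

Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. In *Conference on Learning Theory*, 2018.

Y. P. Liu, R. Peng, A. Stepin, and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

G. Paouris. Concentration of mass on convex bodies. *Geometric and Functional Analysis*, 16(5):1021–1049, 2006.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
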